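# LOOSE TOLERANCES IN THE PROXIMAL INTERIOR POINT ALGORITHM: A SHARP CONDITION FOR CONVERGENCE OF THE ITERATES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Proximal Interior Point Algorithm (PIPA) of Corbineau, Chouzenoux and Pesquet solves each barrier subproblem to a tolerance $\epsilon_j$ much smaller than the barrier parameter $\mu_j$. Its iterates are known to converge under strict complementarity and a structural hypothesis on the constraints. We study the opposite regime, with a single stopping test. We consider geometrically decreasing tolerances, a monotone ratio $\mu_j/\epsilon_j$, and uniformly positive definite metrics that obey a barrier-type upper bound. In this framework, the iterates converge on every strictly feasible convex problem with a nonempty bounded solution set, for all such metrics, if and only if $\sum_j\mu_j/\epsilon_j<\infty$. The whole trajectory then has finite length. Beyond basic regularity of the data, no complementarity, strict convexity, definability or Kurdyka–Łojasiewicz hypothesis is needed. With a barrier-adapted metric and $4\epsilon_j^2\le\mu_j$, the objective gap at the outer iterates is $o(1/T)$ after $T$ accepted steps. The same summability condition gives convergence to a KKT point for nonconvex definable problems, under continuity, boundedness and qualification assumptions.

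***Index Terms***— Interior point methods, proximal algorithms, variable metric, finite length, central path, nonconvex optimization.

## 1. INTRODUCTION

A barrier method replaces a constrained problem by a sequence of unconstrained ones, and one has to decide how accurately each of them is solved. PIPA [1, 2] treats these subproblems by variable metric forward-backward steps, with tolerances that are negligible compared with the barrier parameter. The main theorem of [1] concerns convex problems with a nonempty bounded solution set whose subproblems have the Kurdyka–Łojasiewicz (KL) property. It states that all cluster points of the outer iterates are solutions. Convergence to a single point is obtained if, moreover, strict complementarity holds and either one constraint is strictly convex or the constraints are linear with a rank property.

Accurate solves make some such hypothesis unavoidable, because they tie the iterates to the central path. Gilbert, Gonzaga and Karas [3] showed that this path can oscillate with infinite variation even for smooth convex data; see also [4]. Convergence of exact paths is available for definable data [5], and proximal path-following has a complexity theory for self-concordant barriers [6].

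Closest to PIPA, De Marchi and Themelis [7] allow nonconvex data and prove asymptotic optimality conditions at cluster points. Azmi and De Marchi [8] work in Hilbert spaces. They obtain complexity bounds under additional assumptions and, for convex problems, optimality of weak cluster points. For smoothing methods, whole-sequence convergence has been derived from Fejér estimates in the convex case [9] and from a lifted KL inequality in the nonconvex case [10].

We show that the structural hypotheses of [1] can all be removed if the subproblems are solved *less* accurately. For the schedules and metrics specified in Section 3, the condition $\sum_j\mu_j/\epsilon_j<\infty$ gives finite length on every convex problem satisfying our basic assumptions, whatever its central path does. If the series diverges, some convex problem and some uniformly bounded metrics produce divergence. To our knowledge, neither statement was known. We also treat nonconvex definable problems with a nonsmooth objective and nonlinear constraints. Removing convexity is one of the questions raised in [1].

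The convex case rests on an inequality for arbitrary polygonal lines (Proposition 4.4). Its proof builds on the mean width technique used for steepest descent and self-contracted curves in [11, 12]. An induction on the dimension appears in a related context in [13]. Those results do not apply directly, since our trajectories need not be self-contracted.

Section 2 fixes the setting, and Section 3 states the algorithm and the results. Convergence is proved in Section 4, and the necessity of the condition in Section 5.

## 2. PROBLEM FORMULATION

### 2.1. Notation and definitions

We write $[\![p]\!]=\{1,\dots,p\}$ and $\|x\|_A^2=\langle x,Ax\rangle$ for a symmetric positive definite matrix $A$. For $f$ proper, lower semicontinuous (lsc) and bounded from below, and for $\gamma>0$, the set

$$\operatorname{prox}^A_{\gamma f}(x)=\operatorname*{Argmin}_{y\in\mathbb R^n}\Big(\tfrac12\|y-x\|_A^2+\gamma f(y)\Big)$$

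is nonempty. The regular, limiting and horizon subdifferentials [14] are denoted by $\hat\partial f$, $\partial f$ and $\partial^\infty f$. In particular, $\partial^\infty f(x)$ consists of the limits of $t_k\xi_k$, where $t_k\downarrow0$, $\xi_k\in\hat\partial f(x_k)$ and $(x_k,f(x_k))\to(x,f(x))$.

For a differentiable function $h$, we put $D_h(x,y)=h(x)-h(y)-\langle\nabla h(y),x-y\rangle$. The function $\chi(\tau)=\tau-1-\ln\tau$ is nonnegative on $]0,+\infty[$ and satisfies

$$\tau\le2\chi(\tau)+2,\qquad-\ln\tau\le\chi(\tau)+1,\qquad\chi(\tau)\le(\tau-1)^2\ \text{ if }\tau\ge\tfrac12.\tag{1}$$

"Definable" refers to a fixed o-minimal structure on the real field, for example the semialgebraic sets. The following facts are used only in the nonconvex case.

- **(O1)** [15] Objects described by first-order formulas in definable objects are definable. A definable family of nonempty sets has a definable selection. A definable real function on $]0,1[$ is $C^1$ and monotone on some interval $]0,t_0[$.
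- **(O2)** Let $h$ be lsc and definable, and let $Z$ be bounded. There exist $\rho>0$ and a continuous function $m:\,]0,\rho]\to\,]0,+\infty[$ such that $\|\zeta\|\ge m(h(z))$ whenever $z\in Z$, $0<h(z)\le\rho$ and $\zeta\in\hat\partial h(z)$. This is a weak form of the nonsmooth KL inequality of [16].

### 2.2. Problem formulation

We consider

$$\mathcal P_0:\qquad\operatorname*{minimize}_{x\in\mathbb R^n}\ F(x)=f(x)+g(x)\quad\text{s.t.}\quad(\forall i\in[\![p]\!])\ \ c_i(x)\le0.$$

Let $\mathcal C=\{x\mid c(x)\le0\}$ and $\mathcal D=\{x\mid c(x)<0\}$. The barrier is $B(x)=-\sum_i\ln(-c_i(x))$ on $\mathcal D$, and $+\infty$ elsewhere. For $\mu>0$, the barrier subproblem is the minimization of

$$\Phi_\mu=f+\varphi_\mu,\qquad\text{where}\quad\varphi_\mu=g+\mu B.$$

## 3. ALGORITHM

---

**Algorithm 1:** PIPA with a single stopping test

Take $\delta,\theta\in\,]0,1[$ and $\bar\gamma>0$, with $\delta<1/2$ if $f$ is not convex. Take $x_{0,0}\in\mathcal D\cap\operatorname{dom}f$.

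For $j=0,1,\dots$, run the following inner loop for $k=0,1,\dots$

1. Choose $A_{j,k}$ satisfying Condition 3.1.
2. For $\gamma=\bar\gamma,\bar\gamma\theta,\bar\gamma\theta^2,\dots$, compute $\tilde x\in\operatorname{prox}^{A_{j,k}}_{\gamma f}\big(x_{j,k}-\gamma A_{j,k}^{-1}\nabla\varphi_{\mu_j}(x_{j,k})\big)$ until (2) holds.
3. Set $x_{j,k+1}=\tilde x$ and $\gamma_{j,k}=\gamma$.
4. If (3) holds, set $x_{j+1,0}=x_{j,k+1}$ and leave the inner loop.

---

The line search is that of [1], which comes from [17]:

$$D_{\varphi_{\mu_j}}(\tilde x,x_{j,k})\le\frac\delta\gamma\|\tilde x-x_{j,k}\|^2_{A_{j,k}}.\tag{2}$$

The stopping test is

$$r_{j,k}:=\frac1{\gamma_{j,k}}\|x_{j,k+1}-x_{j,k}\|_{A_{j,k}}\le\epsilon_j.\tag{3}$$

For $A_{j,k}=I_n$, this is the second of the four tests of [1]. The other three are discarded. We write $x_j=x_{j,0}$ for the outer iterates and $N_j$ for the number of steps in loop $j$. Thus $T_j=N_0+\dots+N_{j-1}$ accepted steps lead to $x_j$; backtracking trials are not counted.

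With $\lambda_i=-\mu_j/c_i(x_{j,k})$, set

$$\Lambda_{j,k}=1+\sum_{i=1}^p\lambda_i,\qquad Q_{j,k}=\sum_{i=1}^p\lambda_i^2\,\nabla c_i(x_{j,k})\nabla c_i(x_{j,k})^\top.$$

**Condition 3.1.** *There exist $\nu,\bar\nu>0$ such that all the matrices $A_{j,k}$ are symmetric and satisfy*

$$\nu I_n\preceq A_{j,k}\preceq\bar\nu\Lambda_{j,k}I_n+\frac1{4\epsilon_j^2}Q_{j,k}.$$

No relation between successive metrics is imposed, but the constants may not depend on $j$, as they may in [1]. All metrics with uniform lower and upper bounds are admissible. If $g$ and the $c_i$ are $C^2$ and $4\epsilon_j^2\le\mu_j$, the upper bound also holds for the Hessian

$$\nabla^2\varphi_{\mu_j}=\nabla^2g+\sum_i\lambda_i\nabla^2c_i+\mu_j^{-1}Q_{j,k}$$

used in the experiments of [1]. Indeed, the iterates are bounded by Lemma 4.1, whose proof uses only the lower bound.

**Condition 3.2.** *The sequence $(\mu_j)$ decreases strictly to $0$. The tolerances are positive and satisfy $q_0\le\epsilon_{j+1}/\epsilon_j\le q$ for some $0<q_0\le q<1$. The ratio $w_j=\mu_j/\epsilon_j$ is monotone.*

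This condition is compatible with the regime $w_j\to+\infty$ of [1]. It is also compatible with the regime studied here:

$$\sum_{j\in\mathbb N}\frac{\mu_j}{\epsilon_j}<+\infty.\tag{4}$$

For the rate estimates only, we will require

$$(\forall j,k)\qquad4\epsilon_j^2\le\mu_j\quad\text{and}\quad A_{j,k}\succeq\nu H_{j,k},\quad\text{where }H_{j,k}=\Lambda_{j,k}I_n+\mu_j^{-1}Q_{j,k}.\tag{5}$$

All these requirements are met by $\epsilon_j=4^{-j}$, $\mu_j=4\cdot8^{-j}$ and $A_{j,k}=H_{j,k}$.

### 3.1. Convergence results

**Assumption 3.1.** *The function $f$ is proper, lsc and bounded from below, and $\mathcal D\cap\operatorname{dom}f\ne\emptyset$. The functions $g,c_1,\dots,c_p:\mathbb R^n\to\mathbb R$ have locally Lipschitz gradients.*

**Assumption 3.2 (convex case).** *The functions $f,g,c_1,\dots,c_p$ are convex, and $\mathcal P_0$ has a nonempty bounded solution set.*

**Theorem 3.1.** *Suppose that Assumptions 3.1 and 3.2, Conditions 3.1 and 3.2, and (4) hold. Let $F^*$ be the optimal value of $\mathcal P_0$.*

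*(i) All line searches and inner loops terminate, and*

$$\sum_{j\in\mathbb N}\ \sum_{k<N_j}\|x_{j,k+1}-x_{j,k}\|_{A_{j,k}}<+\infty.$$

*(ii) The whole sequence of inner and outer iterates converges to a solution of $\mathcal P_0$, and $\sum_j(F(x_j)-F^*)/\epsilon_j<+\infty$.*

*(iii) If (5) also holds, then $T_j=o(1/\epsilon_j)$ and $F(x_j)-F^*=o(1/T_j)$.*

Convexity can be replaced by the following hypotheses.

**Assumption 3.3 (definable case).**

*(i) The functions $f,g,c_1,\dots,c_p$ are definable, and $f$ is continuous relative to its domain.*

*(ii) The sets $\{x\in\mathcal C\mid F(x)\le\alpha\}$, $\alpha\in\mathbb R$, are bounded, and $\Phi_{\mu_0}$ is bounded from below.*

*(iii) If $x\in\mathcal C\cap\operatorname{dom}f$ and $\lambda\in\mathbb R^p_+$ satisfy $\lambda_ic_i(x)=0$ for all $i$ and $-\sum_i\lambda_i\nabla c_i(x)\in\partial^\infty f(x)$, then $\lambda=0$.*

Item (ii) holds if $\mathcal C$ is bounded. For locally Lipschitz $f$, item (iii) is the Mangasarian–Fromovitz qualification.

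**Theorem 3.2.** *Suppose that Assumptions 3.1 and 3.3, Conditions 3.1 and 3.2, and (4) hold. Then conclusion (i) of Theorem 3.1 holds. The whole sequence converges to a point $x_\infty\in\mathcal C$ such that, for some $\lambda\in\mathbb R_+^p$,*

$$0\in\partial f(x_\infty)+\nabla g(x_\infty)+\sum_i\lambda_i\nabla c_i(x_\infty),\qquad(\forall i)\ \ \lambda_ic_i(x_\infty)=0.$$

*If moreover $f$ is convex and (5) holds, then $T_j=o(1/\epsilon_j)$.*

In Theorem 3.1, condition (4) cannot be weakened.

**Theorem 3.3.** *Let $(\mu_j,\epsilon_j)$ satisfy Condition 3.2 but not (4), and fix any $\delta,\theta\in\,]0,1[$ and $\bar\gamma>0$. Among the problems with one linear constraint that satisfy Assumptions 3.1 and 3.2, there exist:*

*(i) a problem in $\mathbb R^2$ for which $\sum_j\|x_{j+1}-x_j\|=+\infty$ when $A_{j,k}\equiv I_2$, from every starting point; if $\inf_jw_j>0$, then $(x_j)$ also fails to converge;*

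*(ii) a problem in $\mathbb R^3$ for which $(x_j)$ fails to converge, for some starting point and some metrics with $\frac13I_3\preceq A_{j,k}\preceq3I_3$.*

Hence, under Condition 3.2, Algorithm 1 converges for all problems satisfying Assumptions 3.1 and 3.2 and all admissible metrics if and only if (4) holds.

## 4. CONVERGENCE ANALYSIS

In this section the hypotheses of Theorem 3.1 or those of Theorem 3.2 are in force.

Assumption 3.3(ii) also holds in the convex case. Indeed, boundedness of the solution set gives $F(x)\ge\alpha\|x\|-\alpha'$ on $\mathcal C$ for some $\alpha>0$ and $\alpha'\in\mathbb R$, while each $-c_i$ has an affine majorant. In both cases, lower semicontinuity then shows that $F$ is bounded from below on $\mathcal C$.

### 4.1. Basic estimates

Put $\kappa=1-\delta$ if $f$ is convex, and $\kappa=\frac12-\delta$ otherwise. The first lemma does not use (4).

**Lemma 4.1.** *All line searches and inner loops terminate. The iterates lie in a bounded subset of $\mathcal D$, the function $f$ is bounded along them, and*

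$$\Phi_{\mu_j}(x_{j,k})-\Phi_{\mu_j}(x_{j,k+1})\ge\kappa\,r_{j,k}\|x_{j,k+1}-x_{j,k}\|_{A_{j,k}}.\tag{6}$$

*Proof.* We drop the indices. A trial displacement $d=\tilde x-x$ minimizes $f(x+d)+\langle\nabla\varphi_\mu(x),d\rangle+\|d\|_A^2/(2\gamma)$. Therefore

$$-\gamma^{-1}Ad\in\hat\partial f(x+d)+\nabla\varphi_\mu(x)\tag{7}$$

and

$$f(x+d)+\langle\nabla\varphi_\mu(x),d\rangle+\frac1{2\gamma}\|d\|_A^2\le f(x).\tag{8}$$

If $f$ is convex, (7) gives (8) with $1/\gamma$ in place of $1/(2\gamma)$. Adding (2) yields (6). Accepted points lie in $\mathcal D\cap\operatorname{dom}f$ by (2) and (8).

Fix $\mu$, and let $x$ range over a compact subset of $\mathcal D$, subject to an upper bound on $f(x)$. By (8) and $A\succeq\nu I_n$, we have $d\to0$ uniformly as $\gamma\to0$. Since $\nabla\varphi_\mu$ is Lipschitz near this compact set, (2) holds for all $\gamma$ below a uniform threshold. In particular, each line search terminates.

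On $\mathcal D$ we have

$$\Phi_{\mu_j}=(1-\mu_j/\mu_0)F+(\mu_j/\mu_0)\Phi_{\mu_0},\tag{9}$$

so $\Phi_{\mu_j}$ is bounded from below. Suppose that loop $j$ is infinite. Then $r_{j,k}>\epsilon_j$ for all $k$, and (6) gives $\sum_k\|x_{j,k+1}-x_{j,k}\|_{A_{j,k}}<\infty$. Hence $(x_{j,k})_k$ converges. Its limit is in $\mathcal D$, because $B(x_{j,k})$ is bounded from above. The values $f(x_{j,k})$ are then bounded as well. By the previous paragraph, $\inf_k\gamma_{j,k}>0$. Thus $r_{j,k}\to0$, a contradiction.

Finally, for $j\ge1$, consider $F+\frac{\mu_j}{\mu_0-\mu_j}(\Phi_{\mu_0}-\inf\Phi_{\mu_0})$ at the current iterate. It does not increase during loop $j$, by (6) and (9), nor when $j$ is incremented. So $F$ is bounded from above along the iterates. The iterates are therefore bounded, and so are the corresponding values of $f$. ∎

We will use the following identity, which is checked by expanding both sides. For $x,y\in\mathcal D$, $\lambda_i=-\mu/c_i(y)$ and $\tau_i=c_i(x)/c_i(y)$,

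$$D_{\varphi_\mu}(x,y)=D_g(x,y)+\sum_i\lambda_iD_{c_i}(x,y)+\mu\sum_i\chi(\tau_i).\tag{10}$$

Let $\underline B\in\mathbb R$ be a lower bound for $B$ along the iterates.

**Lemma 4.2.** *There is $K>0$ such that, for every $j\ge1$, some $\lambda^j\in[0,K]^p$ and $v_j\in\mathbb R^n$ satisfy*

$$v_j\in\hat\partial F(x_j)+\sum_i\lambda_i^j\nabla c_i(x_j),\qquad\|v_j\|\le K\epsilon_j.$$

*The numbers $\sigma_j=-\sum_i\lambda^j_ic_i(x_j)\ge0$ satisfy $\sum_j\sigma_j/\epsilon_j<\infty$. Moreover, $\mu_j(B(x_j)-\underline B)\to0$.*

*Proof.* Consider the last step of loop $j-1$, from a point $y$ to $x_j=y+d$. Let $\mu,\epsilon,A,\gamma,\lambda_i,\Lambda$ be the quantities attached to this step. By (3), $\|d\|\le\bar\gamma\epsilon/\sqrt\nu$. By (7), there is $\xi\in\hat\partial f(x_j)$ such that

$$v:=-\gamma^{-1}Ad=\xi+\nabla g(y)+\sum_i\lambda_i\nabla c_i(y),\qquad\|v\|_{A^{-1}}\le\epsilon.$$

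Condition 3.1 says that $A\preceq MM^\top$, where

$$M=\Big[\sqrt{\bar\nu\Lambda}\,I_n\ \ \tfrac{\lambda_1}{2\epsilon}\nabla c_1(y)\ \cdots\ \tfrac{\lambda_p}{2\epsilon}\nabla c_p(y)\Big].$$

The vector $z=M^\top(MM^\top)^{-1}v$ satisfies $Mz=v$ and $\|z\|\le\epsilon$. Thus $v=v'+\sum_it_i\lambda_i\nabla c_i(y)$ with $\|v'\|\le\epsilon\sqrt{\bar\nu\Lambda}$ and $|t_i|\le\frac12$. Put $\lambda_i^j=(1-t_i)\lambda_i\in[\frac12\lambda_i,\frac32\lambda_i]$. Then

$$\xi+\nabla g(y)+\sum_i\lambda_i^j\nabla c_i(y)=v'.\tag{11}$$

We claim that $\Lambda$ stays bounded as $j\to\infty$. Otherwise, along a subsequence, $\Lambda\to\infty$, both $y$ and $x_j$ tend to some $\bar x\in\mathcal C\cap\operatorname{dom}f$, and $\lambda^j/\Lambda\to\bar\lambda\in\mathbb R^p_+\setminus\{0\}$. Since $|\lambda_i^jc_i(y)|\le\frac32\mu$, we have $\bar\lambda_ic_i(\bar x)=0$. By (11),

$$\xi/\Lambda\to\bar\xi:=-\sum_i\bar\lambda_i\nabla c_i(\bar x).$$

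In the definable case, $f(x_j)\to f(\bar x)$, so $\bar\xi\in\partial^\infty f(\bar x)$. This contradicts Assumption 3.3(iii). In the convex case, $\langle\xi,x_0-x_j\rangle\le f(x_0)-\inf f$ gives $\langle\bar\xi,x_0-\bar x\rangle\le0$. But convexity of the $c_i$ gives $\langle\bar\xi,x_0-\bar x\rangle\ge-\sum_i\bar\lambda_ic_i(x_0)>0$. The claim follows.

Set $v_j=\xi+\nabla g(x_j)+\sum_i\lambda_i^j\nabla c_i(x_j)$. By (11) and $\|d\|=O(\epsilon)$, we get $\|v_j\|=O(\epsilon_{j-1})=O(\epsilon_j)$.

Next, (2) and (3) give $D_{\varphi_\mu}(x_j,y)\le\bar\gamma\epsilon^2$. With $\tau_i=c_i(x_j)/c_i(y)$, identity (10) yields $\mu\sum_i\chi(\tau_i)=O(\epsilon^2)$. By (1),

$$\sigma_j\le\tfrac32\mu\sum_i\tau_i=O(\mu+\epsilon^2).$$

Hence $\sigma_j/\epsilon_j=O(w_{j-1}+\epsilon_{j-1})$, which is summable. By (1) again,

$$\mu B(x_j)=\mu\sum_i\Big(\ln\frac{\lambda_i}\mu-\ln\tau_i\Big)\le p\mu\ln\frac\Lambda\mu+O(\mu+\epsilon^2),$$

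and the right-hand side tends to $0$. The last assertion follows from $0\le\mu_j(B(x_j)-\underline B)\le\mu(B(x_j)-\underline B)$. ∎

Let $\ell_j=\sum_{k<N_j}\|x_{j,k+1}-x_{j,k}\|_{A_{j,k}}$ be the length of loop $j$.

**Lemma 4.3.** *The sequence $(F(x_j))$ has a finite limit $F_\infty$. Put $a_j=\max\{F(x_j)-F_\infty,0\}/\epsilon_j$. There is $K'>0$ such that, for all $J\ge1$,*

$$\sum_{j=0}^J\ell_j\le K'\Big(1+\sum_{j=1}^Ja_j\Big).$$

*Proof.* The value of $F+\mu_j(B-\underline B)$ at the current iterate does not increase during a loop, nor when $j$ is incremented. It is bounded from below, so it has a finite limit $F_\infty$. By Lemma 4.2, $F(x_j)\to F_\infty$. Define

$$E_j=\frac{F-F_\infty}{\epsilon_j}+w_j(B-\underline B),$$

so that $E_j(x_{j+1})\ge0$. All steps of loop $j$ except the last have $r_{j,k}>\epsilon_j$, and the last contributes at most $\bar\gamma\epsilon_j$ to $\ell_j$. By (6),

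$$\kappa\ell_j\le E_j(x_j)-E_j(x_{j+1})+\kappa\bar\gamma\epsilon_j.$$

The sequence $(w_j)$ is monotone and summable, hence nonincreasing. Therefore $E_j(x_j)-E_{j-1}(x_j)\le a_j$ for $j\ge1$. Summation gives

$$\kappa\sum_{j=0}^J\ell_j\le E_0(x_0)+\sum_{j=1}^Ja_j+\kappa\bar\gamma\sum_{j\in\mathbb N}\epsilon_j.\qquad∎$$

It remains to prove that $\sum_ja_j<\infty$.

### 4.2. A geometric inequality

**Proposition 4.4.** *For every $n\ge1$ and $\eta>0$, there is a constant $C(n,\eta)$ such that all points $z_0,\dots,z_N\in\mathbb R^n$ satisfy*

$$\sum_{i=1}^N\operatorname{dist}\big(z_i,\operatorname{conv}\{z_0,\dots,z_{i-1}\}\big)\le C(n,\eta)\operatorname{diam}\{z_0,\dots,z_N\}+\eta\sum_{i=1}^N\|z_i-z_{i-1}\|.$$

*Proof.* Let $h_i(u)=\max_{m\le i}\langle u,z_m\rangle$. For a nonempty compact convex subset $U$ of the closed unit ball and for $0\le a\le b\le N$, put

$$H_U(a,b)=\max_U(h_b-h_a),\qquad G_U(a,b)=\sum_{a<i\le b}H_U(i-1,i),\qquad L(a,b)=\sum_{a<i\le b}\|z_i-z_{i-1}\|.$$

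The quantity $H_U(a,b)$ is nonnegative, and it does not decrease when $U$ or $[a,b]$ is enlarged. We prove the following statement by induction on $k\in\{0,\dots,n\}$.

> $(S_k)$ For every $\eta>0$ there exist $\rho,C>0$, depending only on $k$ and $\eta$, such that $G_U(a,b)\le CH_U(a,b)+\eta L(a,b)$ whenever $U$ lies within distance $\rho$ of an affine subspace of dimension $k$.

The proposition is $(S_n)$ for the unit ball $U$. Indeed, $H_U(i-1,i)$ is then the distance in the statement, and $H_U(0,N)$ is at most the diameter.

**Proof of $(S_0)$.** Here $\operatorname{diam}U\le2\rho$. We may assume $G_U(a,b)>0$. Let $i_1<\dots<i_s$ be the indices $i\in\,]a,b]$ with $H_U(i-1,i)>0$, and let $u_1,\dots,u_s\in U$ be corresponding maximizers. Then $H_U(i_1-1,i_1)\le\langle u_1,z_{i_1}\rangle-h_a(u_1)$. For $t\ge2$,

$$H_U(i_t-1,i_t)\le\langle u_t,z_{i_t}-z_{i_{t-1}}\rangle\le\langle u_1,z_{i_t}-z_{i_{t-1}}\rangle+2\rho L(i_{t-1},i_t).$$

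Summing gives $G_U(a,b)\le H_U(a,b)+2\rho L(a,b)$. Take $\rho=\eta/2$ and $C=1$.

**From $(S_{k-1})$ to $(S_k)$.** Let $\rho',C'$ be given by $(S_{k-1})$ for $\eta/4$. Put

$$M=2C',\qquad R=\frac{2(M+1)}\eta,\qquad s=\frac1{4R+2},\qquad\omega=\frac{(s\rho'/2)^k}{k!}.$$

Let $U$ lie within distance $\rho\le\rho'/2$ of a $k$-dimensional affine subspace, and let $P$ be the orthogonal projection onto this subspace. The value of $\rho$ is fixed at the end.

*Step 1: splitting into windows.* Split $[a,b]$ from left to right. A window starting at $\alpha$ ends at the first $\beta$ for which $G_U(\alpha,\beta)>MH_U(\alpha,\beta)$. A final incomplete window may remain, and it contributes at most $MH_U(a,b)$ to $G_U(a,b)$.

For a complete window, abbreviate the three quantities to $G,H,L$. Then $H>0$, and minimality of $\beta$ gives

$$MH<G\le(M+1)H.$$

The windows with $G\le\eta L/2$ contribute at most $\eta L(a,b)/2$ in total. Call the other complete windows *short*. They satisfy $L<2G/\eta\le RH$.

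*Step 2: a short window involves many directions.* For a short window $[\alpha,\beta]$, consider the compact convex set

$$U'=\{u\in U\mid h_\alpha(u)\le\langle u,z_\alpha\rangle+L\}.$$

If $u\in U$ and $h_i(u)>h_{i-1}(u)$ for some $i\in\,]\alpha,\beta]$, then $h_\alpha(u)<\langle u,z_i\rangle\le\langle u,z_\alpha\rangle+L$, so $u\in U'$. Hence $U'\neq\emptyset$ and $G_{U'}(\alpha,\beta)=G$.

If $U'$ were within distance $\rho'$ of an affine subspace of dimension $k-1$, then $(S_{k-1})$ would give $G\le C'H+\eta L/4<G$. Consequently $PU'$ is not within distance $\rho'/2$ of any such subspace. We can thus pick $k+1$ points of $PU'$ successively, each after the first lying at distance more than $\rho'/2$ from the affine hull of the preceding ones. By convexity,

$$\operatorname{vol}_k(PU')\ge(\rho'/2)^k/k!.$$

Choose $u^*\in U$ and $m\in\,]\alpha,\beta]$ with $\langle u^*,z_m\rangle-h_\alpha(u^*)=H$. Every $u'\in U'$ satisfies $h_\alpha(u')-\langle u',z_m\rangle\le2L\le2RH$. Since $h_\alpha$ is convex and $-(1-s)+2sR=-\frac12$,

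$$h_\alpha(u)\le\langle u,z_m\rangle-H/2\qquad\text{for all }u\in U'':=(1-s)u^*+sU'\subset U.\tag{12}$$

Moreover, $\operatorname{vol}_k(PU'')\ge\omega$.

*Step 3: a potential.* For $e\in PU$, define

$$\pi_i(e)=\min\{h_i(u)-\langle u-e,z_i\rangle\mid u\in U,\ Pu=e\}.$$

This function of $e$ is convex and bounded, so $W_i=\int_{PU}\pi_i(e)\,de$ is well defined. Note that $\operatorname{vol}_k(PU)\le2^k$. Since $\|u-e\|\le\rho$ in the minimum, all $\alpha\le\beta$ satisfy

$$-\rho L(\alpha,\beta)\le\pi_\beta(e)-\pi_\alpha(e)\le H_U(\alpha,\beta)+\rho L(\alpha,\beta).\tag{13}$$

Now take a short window and $e\in PU''$. From $h_\beta\ge\langle\cdot,z_m\rangle$ we get $\pi_\beta(e)\ge\langle e,z_m\rangle-\rho L$. From (12) we get $\pi_\alpha(e)\le\langle e,z_m\rangle-H/2+\rho L$. Using (13) on the rest of $PU$, we find

$$W_\beta-W_\alpha\ge\omega H/2-2^{k+1}\rho L.$$

On every other window, $W_\beta-W_\alpha\ge-2^k\rho L(\alpha,\beta)$. Add these inequalities over all windows, and apply the upper bound in (13) to $[a,b]$. This gives

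$$\frac\omega2\sum_{\text{short}}H\le2^k\big(H_U(a,b)+3\rho L(a,b)\big).$$

The short windows therefore contribute at most $C''(H_U(a,b)+3\rho L(a,b))$ to $G_U(a,b)$, where $C''=2^{k+1}(M+1)/\omega$ does not depend on $\rho$. Taking $\rho=\min\{\rho'/2,\eta/(6C'')\}$ and $C=M+C''$ proves $(S_k)$. ∎

### 4.3. Proof of Theorem 3.1

**Parts (i) and (ii).** The vector $v_j$ is a subgradient at $x_j$ of the convex function $F+\sum_i\lambda_i^jc_i$. Hence

$$(\forall x\in\mathcal C)\qquad F(x_j)\le F(x)+K\epsilon_j\|x_j-x\|+\sigma_j.\tag{14}$$

Taking a solution for $x$ shows that $F_\infty=F^*$ and that $a_j=(F(x_j)-F^*)/\epsilon_j$ is bounded.

Fix $J\ge2$, and put

$$\Sigma_J=\sum_{j=1}^Ja_j,\qquad M_j=\max_{j\le m\le J}F(x_m)-F^*,\qquad\Delta_j=\operatorname{dist}\big(x_j,\operatorname{conv}\{x_{j+1},\dots,x_J\}\big).$$

For $1\le j<J$, apply (14) to the projection $x$ of $x_j$ onto this convex hull. By convexity, $x\in\mathcal C$ and $F(x)-F^*\le M_{j+1}$. Since $M_j=\max\{F(x_j)-F^*,M_{j+1}\}$, we obtain

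$$M_j-M_{j+1}\le K\epsilon_j\Delta_j+\sigma_j.$$

We have $M_j\ge\epsilon_ja_j$, with equality for $j=J$, and $1/\epsilon_j-1/\epsilon_{j-1}\ge(1-q)/\epsilon_j$. Summation by parts gives

$$(1-q)\Sigma_J\le\frac{M_1}{\epsilon_1}+\sum_{j=2}^JM_j\Big(\frac1{\epsilon_j}-\frac1{\epsilon_{j-1}}\Big)=a_J+\sum_{j=1}^{J-1}\frac{M_j-M_{j+1}}{\epsilon_j}\le K''+K\sum_{j=1}^{J-1}\Delta_j,$$

where $K''=\sup_ja_j+\sum_j\sigma_j/\epsilon_j<\infty$.

Apply Proposition 4.4 to $x_J,x_{J-1},\dots,x_1$. Since $\|x_{j+1}-x_j\|\le\ell_j/\sqrt\nu$, Lemma 4.3 yields

$$(1-q)\Sigma_J\le K''+KC(n,\eta)\operatorname{diam}\{x_j\mid j\in\mathbb N\}+\frac{\eta KK'}{\sqrt\nu}(1+\Sigma_J).$$

Choose $\eta=(1-q)\sqrt\nu/(2KK')$. Then $\Sigma_J$ is bounded independently of $J$, so $\sum_ja_j<\infty$. Lemma 4.3 now gives (i).

Since $A_{j,k}\succeq\nu I_n$, the whole sequence has finite Euclidean length and converges to some $x_\infty\in\mathcal C$. Lower semicontinuity gives $F(x_\infty)\le F^*$, which proves (ii).

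**Part (iii).** Let $L\ge1$ be a Lipschitz constant of $\nabla g$ and of the $\nabla c_i$ on a ball containing all points within distance $1$ of the iterates. Put $\beta=\min\{1/4,1/L,1/\sqrt{\mu_0}\}$. Fix an iterate $y=x_{j,k}$, and drop the indices of $\mu_j$, $A_{j,k}$ and $H_{j,k}$.

Suppose that $\|d\|_H\le\beta\sqrt\mu$. Then $\|d\|\le1$, and $\tau_i=c_i(y+d)/c_i(y)$ satisfies

$$|\tau_i-1|=\frac{\lambda_i}\mu\big|\langle\nabla c_i(y),d\rangle+D_{c_i}(y+d,y)\big|\le\frac{\|d\|_H}{\sqrt\mu}+\frac{L\|d\|_H^2}{2\mu}\le\frac{2\|d\|_H}{\sqrt\mu}\le\frac12.$$

So $y+d\in\mathcal D$, and (1) and (10) give $D_{\varphi_\mu}(y+d,y)\le(L+4p)\|d\|_H^2$. By (5), a trial is therefore accepted whenever

$$\gamma\le\gamma_1:=\frac{\delta\nu}{L+4p}\qquad\text{and}\qquad\|d\|_A\le\beta\sqrt{\nu\mu}.$$

Consider an accepted step $(\gamma,d)$ that is not the last of its loop. If $\gamma\ge\gamma_2:=\min\{\bar\gamma,\theta\gamma_1\}$, then $\|d\|_A>\gamma_2\epsilon_j$.

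Otherwise, the stepsize $\gamma/\theta<\gamma_1$ was tried and rejected. Its displacement $d'$ thus satisfies $\|d'\|_A>\beta\sqrt{\nu\mu}\ge2\beta\sqrt\nu\,\epsilon_j$. We compare the two trials in the standard way (see, e.g., [17]). Monotonicity of $\partial f$ and (7) give $\langle d-\theta d',A(d-d')\rangle\le0$. By the Cauchy–Schwarz inequality,

$$(\|d\|_A-\theta\|d'\|_A)(\|d\|_A-\|d'\|_A)\le0,$$

so $\|d\|_A\ge\theta\|d'\|_A$.

It follows that $\ell_j\ge\min\{\gamma_2,2\theta\beta\sqrt\nu\}\,\epsilon_j(N_j-1)$. Hence $\sum_j\epsilon_jN_j<\infty$ by (i), and

$$\epsilon_JT_J\le\sum_{j<J}q^{J-j}\epsilon_jN_j\to0.$$

Since $F(x_J)-F^*=O(\epsilon_J)$, this proves (iii). ∎

### 4.4. Proof of Theorem 3.2

We adapt the curve selection argument of Kurdyka [18] so that the complementarity error enters linearly.

Let $\mathcal K$ be a closed ball containing the iterates, and put $\sigma(x,\lambda)=-\sum_i\lambda_ic_i(x)$. Apply (O2) to

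$$h(x,\lambda,z)=F(x)-F_\infty+\sum_i\lambda_i\big(c_i(x)+z_i^2\big)$$

on the bounded set where $x\in\mathcal K\cap\mathcal C$, $\lambda\in[0,K]^p$ and $z_i=\sqrt{-c_i(x)}$. Let $\rho$ be the resulting constant. For $t>0$, let $Z_t$ be the set of triples $(x,\lambda,v)$ with $x\in\mathcal K\cap\mathcal C$, $\lambda\in[0,K]^p$ and

$$v\in\hat\partial F(x)+\sum_i\lambda_i\nabla c_i(x),\qquad\|v\|\le t,\qquad\sigma(x,\lambda)\le t,\qquad0<F(x)-F_\infty\le\rho.$$

At the corresponding point $(x,\lambda,z)$, the function $h$ equals $F(x)-F_\infty$. It has there the regular subgradient $(v,0,(2\lambda_iz_i)_i)$, whose squared norm is at most $t^2+4Kt$. By (O2),

$$F(x)\to F_\infty\quad\text{uniformly on }Z_t\text{ as }t\downarrow0.\tag{15}$$

Define, with the convention $\sup\emptyset=-\infty$,

$$\psi(t)=\max\Big\{0,\ \sup_{Z_t}\big(F(x)-F_\infty-2\sigma(x,\lambda)\big)\Big\}.$$

This function is definable, nondecreasing and bounded. We claim that

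$$\int_0^{+\infty}\frac{\psi(t)}{t^2}\,dt<+\infty.\tag{16}$$

We may assume that $\psi(t)>0$ for all $t>0$. By (O1), there is a definable curve $(x(t),\lambda(t),v(t))\in Z_t$ such that

$$F(x(t))-F_\infty-2\sigma(x(t),\lambda(t))\ge\psi(t)/2.$$

On some interval $]0,t_0[$, its coordinates, the function $F\circ x$ and the slacks $s_i=-c_i\circ x$ are $C^1$ and monotone. Being bounded, the curve $x$ has finite length there. The definition of a regular subgradient, applied along the curve in both directions, gives

$$(F\circ x)'=\langle v,x'\rangle+\sum_i\lambda_is_i'.$$

Each $\lambda_i$ is nonnegative, bounded and monotone. It is therefore nondecreasing or has a positive limit at $0$. After reducing $t_0$, we have $\lambda_i(\tau)\le2\lambda_i(t)$ for $0<\tau\le t<t_0$. Whether $s_i$ is nondecreasing or nonincreasing, it follows that $\int_0^t\lambda_is_i'\le2\lambda_i(t)s_i(t)$. Integrating and using (15), we obtain

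$$\frac{\psi(t)}2\le\int_0^t\tau\|x'(\tau)\|\,d\tau.$$

By Tonelli's theorem, $\int_0^{t_0}\psi(t)t^{-2}dt\le2\int_0^{t_0}\|x'\|<\infty$. This proves (16).

Put $t_j=K\epsilon_j$. By Lemmas 4.2 and 4.3, $(x_j,\lambda^j,v_j)\in Z_{t_j}$ for every large $j$ such that $a_j>0$. Hence, for all large $j$,

$$a_j\le\frac{\psi(t_j)}{\epsilon_j}+\frac{2\sigma_j}{\epsilon_j}\le\frac K{1-q}\int_{t_j}^{t_{j-1}}\frac{\psi(t)}{t^2}\,dt+\frac{2\sigma_j}{\epsilon_j}.$$

Thus $\sum_ja_j<\infty$. Lemma 4.3 gives finite length, and hence convergence to some $x_\infty\in\mathcal C$.

This point lies in $\operatorname{dom}f$ by lower semicontinuity, so $f(x_j)\to f(x_\infty)$. Passing to the limit in Lemma 4.2 along a convergent subsequence of $(\lambda^j)$ gives the KKT conditions. Finally, the proof of $\epsilon_JT_J\to0$ in Section 4.3 uses the convexity of $f$ but not that of $g$ or of the $c_i$, so it applies here. ∎

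## 5. NECESSITY OF THE SUMMABILITY CONDITION

We now prove Theorem 3.3. The construction follows the idea of the zigzag central paths of [3], with an amplitude matched to $w_j$. The runs considered are well defined by Lemma 4.1.

### 5.1. Infinite length in the plane

We choose indices $j_0<j_1<\cdots$ and numbers $\omega_m>0$ such that, with $t_m=\mu_{j_m}$,

$$\omega_{m+1}\le\omega_m\le\frac{w_{j_m}}{100},\qquad t_{m+1}\le10^{-4}t_m,\qquad\frac{t_{m+1}}{\omega_{m+1}}\le10^{-2}\frac{t_m}{\omega_m},\qquad\sum_m\omega_m=+\infty.\tag{17}$$

- If $\inf_jw_j>0$, take $\omega_m\equiv\inf_jw_j/100$ and sufficiently sparse indices.
- Otherwise $(w_j)$ is nonincreasing. Take $j_m=Nm$ with $q^N\le10^{-4}$, and $\omega_m=w_{j_m}/100$.

On $\mathbb R^2$, let $g=0$, $c_1(s,y)=-y$ and

$$f(s,y)=\max\Big\{0,\ \sup_{m\in\mathbb N}\ t_m\Big(\frac y{\sqrt{t_m}}+(-1)^m\frac s{\omega_m}-1\Big)\Big\}.$$

The function $f$ is convex, Lipschitz and nonnegative, and $f(0,0)=0$. The pieces $m=0,1$ and the constraint confine the solution set to a triangle. So Assumptions 3.1 and 3.2 hold.

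Run Algorithm 1 with $A_{j,k}\equiv I_2$. Let $\hat x$ be the point from which the last step of loop $j$ is taken, and let $v$ be the left-hand side of (7) for this step. Adding the convexity inequalities of $f$ at $x_{j+1}$ and of $\varphi_{\mu_j}$ at $\hat x$ gives, for every $x\in\mathcal D$,

$$\Phi_{\mu_j}(x_{j+1})-\Phi_{\mu_j}(x)\le\langle v,x_{j+1}-x\rangle+D_{\varphi_{\mu_j}}(x_{j+1},\hat x)\le\epsilon_j\|x_{j+1}-x\|+\bar\gamma\epsilon_j^2.\tag{18}$$

Put $\Gamma=10^4\max\{1,\bar\gamma\}$. Call $m$ *good* if $w_{j_m}\ge\Gamma\epsilon_{j_m}$, that is, if $\Gamma\epsilon_{j_m}^2\le t_m$. For such an $m$, write

$$x_{j_m+1}=\big((-1)^m\omega_mS,\ \sqrt{t_m}\,Y\big).$$

We claim that $S<-1/4$.

Apply (18) with $j=j_m$ and $x=(-(-1)^m\omega_m/2,\ 3\sqrt{t_m}/2)$. By (17), the pieces of $f$ with index at most $m$ are nonpositive at $x$. A piece with index $i>m$ is at most

$$\frac32\sqrt{t_it_m}+\frac{t_i\omega_m}{2\omega_i}\le0.02\,t_m.$$

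Bound $f(x_{j_m+1})$ from below by piece $m$, and divide (18) by $t_m$. This gives

$$S+\chi(Y)\le0.02-\ln\tfrac32+0.01\big|S+\tfrac12\big|+0.01\big|Y-\tfrac32\big|+10^{-4}.$$

By (1), $|Y-\frac32|\le2\chi(Y)+\frac72$. Therefore $S-0.01|S+\frac12|<-0.35$, which is impossible if $S\ge-1/4$. The claim is proved.

Consequently, if $m$ and $m+1$ are both good,

$$\|x_{j_{m+1}+1}-x_{j_m+1}\|\ge\omega_{m+1}/2.$$

If $\inf_jw_j>0$, all large $m$ are good and $\omega_m$ is constant. Then $(x_j)$ does not converge and has infinite length.

In the other case, whenever $m$ or $m+1$ is not good, monotonicity gives $\omega_{m+1}\le w_{j_{m+1}}\le\Gamma\epsilon_{j_m}$. These terms have a finite sum, so the remaining terms $\omega_{m+1}$ have an infinite sum. This proves (i).

**Remark 5.1.** The example with constant $\omega_m$ also applies to the original algorithm of [1], for every choice of metrics. Its first two tests give $\|x_{j+1}-\hat x\|\le\epsilon_j$ and $\|v\|\le\epsilon_j$ for some $\epsilon_j=o(\mu_j)$. With (2), they yield (18) with $1$ in place of $\bar\gamma$. The case $\inf_jw_j>0$ uses only this inequality and $\mu_j\to0$. Hence the conclusion of Theorem 3.1 is false for the tolerances prescribed in [1].

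### 5.2. Divergence in dimension three

Add a variable $z\in\mathbb R$ to the previous problem, and replace $g=0$ by $g(x,z)=\operatorname{dist}(z,[-1,1])^2$. Assumptions 3.1 and 3.2 still hold. Start from $z=0$, and use metrics of the form

$$\|(d,\zeta)\|_A^2=\|d\|^2+(\zeta-\langle b,d\rangle)^2,\qquad b\in\mathbb R^2,\quad\|b\|\le1.$$

Their eigenvalues lie between $(3-\sqrt5)/2$ and $(3+\sqrt5)/2$, hence in $[\frac13,3]$.

Consider a point $(x,z)$ with $|z|\le1$, so that $\nabla g(x,z)=0$. For each trial stepsize, the displacement is $(d,\langle b,d\rangle)$, where $d$ is the planar trial displacement. Its $A$-norm is $\|d\|$. The left-hand side of (2) is the planar one plus $\operatorname{dist}(z+\langle b,d\rangle,[-1,1])^2$.

Trials rejected in the plane are therefore still rejected. The accepted planar trial $d$ is still accepted if $|z+\langle b,d\rangle|\le1$, and test (3) is then unchanged.

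By choosing $b$ parallel to this $d$, we can reproduce the planar run while moving $z$ within $[-1,1]$ by any amount up to $\|d\|$ at each step. Every tail of the planar run has infinite length. We can thus move $z$ to $1$ and hold it there until the current inner loop ends, then do the same with $-1$, and repeat indefinitely. The third coordinate of the outer iterates takes each of the values $\pm1$ infinitely often. This proves (ii). ∎

## 6. CONCLUSION

For the schedules and metrics of Section 3, summability of $\mu_j/\epsilon_j$ is exactly what makes PIPA converge on all convex problems satisfying Assumptions 3.1 and 3.2. This condition involves only parameters chosen by the user. It replaces the KL, strict complementarity and strict convexity hypotheses of [1], and it also suffices for the nonconvex definable problems of Assumption 3.3.

The analysis does not identify which solution is selected. For the identity metric, (4) is necessary for finite length on all these convex problems, but we have not determined whether a weaker condition suffices for convergence alone. Inexact evaluation of the proximity operator also remains to be studied.
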